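\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\K}{\tilde{\boldsymbol{K}}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\va}{\boldsymbol{\alpha}}
\newcommand{\vb}{\boldsymbol{\beta}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Rad}{\hat{\mathfrak{R}}_{\mathcal{S}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Dual}{DualSVM}
\DeclareMathOperator{\Tr}{Tr}

\title{Rescaling Shows that Kernel Sum Classifiers are Statistically Efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
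\maketitle

\begin{abstract}
Meyer and Honorio proved that the squared norm of the optimal classifier for a sum of $m$ kernels is at most $3m^{-\log_2(3/2)}$ times the largest squared norm obtained from one of those kernels alone.
We prove their theorem by substituting a single vector into the dual problems of the base kernels and adding the results.
The proof needs no induction, KKT conditions, or duality theorem, and it improves the factor to the optimal $1/m$.
As a consequence, the factor $m^{0.208}$ disappears from both of their Rademacher complexity bounds.
\end{abstract}

\section{Introduction}

A Support Vector Machine (SVM) is only as good as its kernel, and a common way to hedge among several candidate kernels is to add them.
Generalization bounds for the resulting classifier depend on its squared norm $\va^\intercal\K\va$, where $\K$ is the labeled kernel matrix and $\va$ solves the dual SVM problem \cite{BM,CMR}.
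One would therefore like to bound the squared norm $q_\Sigma$ for a sum of $m$ kernels by the squared norms $q_1,\ldots,q_m$ for the individual kernels.

The main theorem of Meyer and Honorio \cite[Theorem 3]{MH} does this for the separable SVM:
\begin{equation}\label{eq:MH}
q_\Sigma\;\le\;3m^{-\log_2 3}\sum_{t=1}^m q_t\;\le\;3m^{-\log_2(3/2)}\max_{t}q_t,
\end{equation}
and the leading factors of $3$ can be dropped when $m$ is a power of two.
Their proof derives an identity from the Karush--Kuhn--Tucker (KKT) conditions and uses it to treat two kernels.
It then runs an induction over a binary tree of partial sums, with a further argument for leaves of unequal depth.
We know of no later proof of \eqref{eq:MH} in the literature.

Our ingredients have all appeared before.
The idea of evaluating the base objectives at the solution for the sum comes from the two-kernel step of \cite{MH}.
The identity $\|\va\|_1=\va^\intercal\K\va$ is classical \cite{CV}, and we prove it below in two sentences.
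Lanckriet et al.\ \cite{L} observed that the optimal SVM value is convex in the kernel matrix.
Its behavior when the kernel is rescaled is also well known, and motivates work on the ratio of radius to margin \cite{Gai}.
Our substitution amounts to using this convexity and this scaling in one step, although it assumes neither.
One could also reach our bound by averaging the base classifiers in Aronszajn's space for a sum of kernels \cite{A}, at the cost of constructing that space and invoking strong duality.
What we add is the observation that multiplying the test vector of \cite{MH} by $m$ makes the rest of their argument unnecessary and gives the sharp constant.

\medskip\noindent\textbf{Contributions.~}
Our main result is the following.
\begin{itemize}
\item We give a short proof that $q_\Sigma\le m^{-2}\sum_t q_t$ for every $m$.
This contains every case of \eqref{eq:MH}, under the same hypotheses.
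The whole argument is Lemma~\ref{lem:one} and Theorem~\ref{thm:main}.
\end{itemize}
The rest of the paper draws consequences.
Suppose that there are $n$ samples, that $q_t\le B^2$, and that $k_t(\vx_i,\vx_i)\le R^2$.
\begin{itemize}
\item \textbf{Kernel Sums:~}The empirical Rademacher complexity is at most $BR/\sqrt n$, exactly as for one kernel.
\item \textbf{Kernel Subsets:~}If the learner may choose which kernels to add, the bound grows by a factor of $1+\sqrt{2\ln m}$.
\item \textbf{Slack Variables:~}The theorem extends to non-separable data if the sum is trained with slack parameter $C/m$. The extension with unchanged $C$ stated in \cite[Theorem 6]{MH} is false, and we give a counterexample.
\end{itemize}

\section{Preliminaries}

We mostly keep the notation of \cite{MH}.
A dataset $\cS$ consists of $n\ge1$ points $\vx_i$ with labels $y_i\in\{-1,1\}$.
The labeled kernel matrix $\K$ of a kernel $k$ has entries $y_iy_jk(\vx_i,\vx_j)$.
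The base kernels $k_1,\ldots,k_m$ have matrices $\K_1,\ldots,\K_m$, so their sum has the matrix $\K_\Sigma=\sum_t\K_t$.
For a nonempty $\cP\subseteq[m]=\{1,\ldots,m\}$, put $k_\cP=\sum_{t\in\cP}k_t$.

\subsection{Separable SVM}

\begin{definition}[Dual Kernel SVM]\label{def:dual}
We write $\va=\Dual(\K)$ if $\va$ maximizes
\[
\|\vb\|_1-\tfrac12\vb^\intercal\K\vb
\]
over all entrywise nonnegative $\vb\in\mathbb{R}^n$.
\end{definition}

As in \cite{MH}, statements about these solutions presuppose that they exist, which is the separable case.
Given $\va_t=\Dual(\K_t)$ and $\va_\Sigma=\Dual(\K_\Sigma)$, we abbreviate
\[
q_t=\va_t^\intercal\K_t\va_t,\qquad q_\Sigma=\va_\Sigma^\intercal\K_\Sigma\va_\Sigma .
\]
Section~\ref{sec:svm} uses nothing beyond these definitions.

\subsection{Non-separable SVM}

The SVM with $\ell_2$ slack minimizes $\frac12\|\vw\|^2+\frac C2\|\vxi\|_2^2$ subject to $y_i\langle\vw,\vphi(\vx_i)\rangle\ge1-\xi_i$ and $\xi_i\ge0$, where $\vphi$ is a feature map for $k$.
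Its Lagrangian dual is the following problem with $\lambda=1/C$ (see, e.g., \cite{L}).

\begin{definition}[Dual Kernel SVM with Slack]\label{def:slack}
For $\lambda>0$, the slack solution is $\va=\Dual(\K+\lambda\I)$, and we put $q^\lambda(\K)=\va^\intercal(\K+\lambda\I)\va$.
\end{definition}

This solution exists and is unique, since $\K+\lambda\I$ is positive definite.
The dual printed in \cite[Definition 4]{MH} is slightly different: it maximizes $\|\va\|_1-\frac12\va^\intercal\K\va-\frac12\|\vxi\|_2^2$ subject to $0\le\alpha_i\le C\xi_i$.
The best choice of $\vxi$ there is $\va/C$, so that problem is Definition~\ref{def:slack} with $\lambda=1/C^2$.
We will cover both conventions.

\subsection{Rademacher Complexity for Kernels}

With independent uniform signs $\sigma_1,\ldots,\sigma_n$, a class $\cF$ has empirical Rademacher complexity
\[
\Rad(\cF)=\frac1n\,\E\sup_{f\in\cF}\sum_{i=1}^n\sigma_if(\vx_i).
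\]
Given a training set $\cT=\{(\vx'_j,y'_j)\}_j$ and a dual solution $\va$ for $k_\cP$ on $\cT$, the SVM classifier is
\[
f_{\cT,\cP}(\vx)=\sum_j\alpha_jy'_j\,k_\cP(\vx,\vx'_j).
\]
Write $q_t(\cT)$ for the value of $q_t$ on $\cT$, and call $\cT$ \emph{admissible} if $q_t(\cT)\le B^2$ for all $t\in[m]$.
The kernel sum and kernel subset classes of \cite{MH} are
\[
\cF_\Sigma=\{f_{\cT,[m]}:\cT\text{ admissible}\},\qquad
\cF_{\mathrm{sub}}=\{f_{\cT,\cP}:\cT\text{ admissible},\ \emptyset\ne\cP\subseteq[m]\}.
\]

\section{SVM Bounds for Sums of Kernels}\label{sec:svm}

We begin with one kernel, and compare a solution with its own multiples.

\begin{lemma}\label{lem:one}
If $\va=\Dual(\K)$ and $q=\va^\intercal\K\va$, then $\|\va\|_1=q$, and
\begin{equation}\label{eq:test}
2\|\vb\|_1-\vb^\intercal\K\vb\le q\qquad\text{for all }\vb\ge0.
\end{equation}
\end{lemma}

\begin{proof}
The vector $c\va$ is feasible for all $c>0$, so $c\|\va\|_1-\frac12c^2q$ is largest at $c=1$, where its derivative $\|\va\|_1-q$ must vanish.
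The optimal value is therefore $q/2$, which is \eqref{eq:test}.
\end{proof}

We can now treat all $m$ kernels at once.

\begin{theorem}\label{thm:main}
For any dataset and any kernels $k_1,\ldots,k_m$ with dual solutions $\va_1,\ldots,\va_m,\va_\Sigma$,
\[
q_\Sigma\;\le\;\frac1{m^2}\sum_{t=1}^mq_t\;\le\;\frac1m\max_{t\in[m]}q_t .
\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:test} to $\K_t$ with $\vb=m\va_\Sigma$. Since $\|\va_\Sigma\|_1=q_\Sigma$, this reads
\[
2m\,q_\Sigma-m^2\,\va_\Sigma^\intercal\K_t\va_\Sigma\le q_t .
\]
Summing over $t$ and using $\sum_t\K_t=\K_\Sigma$ gives $2m^2q_\Sigma-m^2q_\Sigma\le\sum_tq_t\le m\max_tq_t$.
\end{proof}

Because $\log_23<2$, we have $m^{-2}\le m^{-\log_23}$.
Hence \eqref{eq:MH} holds for every $m$, even without the factors of $3$.
This completes the proof of the theorem of Meyer and Honorio.

The same computation explains their exponent.
Testing with $c\va_\Sigma$ gives $(2mc-c^2)q_\Sigma\le\sum_tq_t$.
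Their two-kernel step is the case $m=2$, $c=1$, whose coefficient $3$ is then compounded over $\log_2m$ levels.
The coefficient is largest at $c=m$.

Although it is not needed for \eqref{eq:MH}, using a different scale for each kernel gives more.
Section~\ref{sec:ex} shows that the result is the best possible bound in terms of $q_1,\ldots,q_m$.

\begin{theorem}\label{thm:harm}
In the setting of Theorem~\ref{thm:main}, the numbers $q_t$ and $q_\Sigma$ are positive, and
\[
\frac1{q_\Sigma}\ge\sum_{t=1}^m\frac1{q_t}.
\]
\end{theorem}

\begin{proof}
Positivity follows from \eqref{eq:test} with a small nonzero $\vb$.
Applying \eqref{eq:test} to $\K_t$ with $\vb=(q_t/q_\Sigma)\va_\Sigma$ gives $2q_t-(q_t/q_\Sigma)^2\va_\Sigma^\intercal\K_t\va_\Sigma\le q_t$.
Equivalently, $1/q_t\le\va_\Sigma^\intercal\K_t\va_\Sigma/q_\Sigma^2$.
Now sum over $t$.
\end{proof}

Since $1/q$ is the squared margin, Theorem~\ref{thm:harm} says that squared margins are superadditive.
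This can also be read off from the classical description of the margin as a distance between convex hulls \cite{BB}.

\section{Rademacher Bounds}

Adding $m$ kernels multiplies the bound on the squared radius of the data by $m$, while Theorem~\ref{thm:main} divides the bound on the squared norm of the classifier by $m$.
In the standard argument of Bartlett and Mendelson \cite{BM}, these two effects cancel.

\begin{theorem}\label{thm:sum}
If $\cF$ is a class of classifiers $f_{\cT,[m]}$ whose training sets all satisfy $\sum_tq_t(\cT)\le Q$, then
\[
\Rad(\cF)\le\frac1n\sqrt{\frac{Q}{m^2}\sum_{t=1}^m\Tr[\K_t]}.
\]
In particular, if $k_t(\vx_i,\vx_i)\le R^2$ for all $t$ and $i$, then $\Rad(\cF_\Sigma)\le BR/\sqrt n$.
\end{theorem}

The cancellation occurs for subsets of every size.
The only price of choosing a subset is a maximum over the $m$ base kernels.

\begin{theorem}\label{thm:sub}
If $k_t(\vx_i,\vx_i)\le R^2$ for all $t$ and $i$, then
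\[
\Rad(\cF_{\mathrm{sub}})\le\frac{BR}{\sqrt n}\Bigl(1+\sqrt{2\ln m}\Bigr).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:sum} and~\ref{app:sub}.
For comparison, Theorems 4 and 5 of \cite{MH} multiply $BR/\sqrt n$ by $\sqrt{3m^\theta}$ and by $\sqrt{3e\eta_0m^\theta\lceil\ln m\rceil}$ respectively, where $\theta=2-\log_23\approx0.415$ and $\eta_0=23/22$.
The second of these requires $m\ge2$, and in that range $(1+\sqrt{2\ln m})^2\le6\lceil\ln m\rceil$.
As $6<3e\eta_0$, both of their bounds follow from ours.

\section{Bounds for Non-separable Data}

The proof of Theorem~\ref{thm:main} uses no property of the matrices except that they add up to $\K_\Sigma$.
It therefore covers slack variables as well.

\begin{theorem}\label{thm:slack}
For any dataset, any kernels $k_1,\ldots,k_m$, and any $\lambda>0$,
\[
q^{m\lambda}(\K_\Sigma)\le\frac1{m^2}\sum_{t=1}^mq^\lambda(\K_t).
\]
\end{theorem}

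\begin{proof}
Apply Theorem~\ref{thm:main} to the matrices $\K_t+\lambda\I$, whose sum is $\K_\Sigma+m\lambda\I$.
\end{proof}

With $\lambda=1/C$, the base kernels are trained with parameter $C$ and their sum with $C/m$.
The left side is an upper bound on the squared norm of the resulting classifier.

Theorem 6 of \cite{MH} makes a different claim. It asserts that if all three problems use $C=\frac12$, then
\[
\va_{1+2}^\intercal(\K_1+\K_2)\va_{1+2}\le\tfrac13\bigl(\va_1^\intercal\K_1\va_1+\va_2^\intercal\K_2\va_2\bigr).
\]
This fails already for one sample.
The slack solution for the $1\times1$ matrix $[\kappa]$ is $1/(\kappa+\lambda)$.
So for $\K_1=\K_2=[1]$, the claim reads $\frac18\le\frac2{27}$ under the convention $\lambda=1/C=2$, and $\frac1{18}\le\frac2{75}$ under the convention $\lambda=1/C^2=4$.
The proof in \cite{MH} combines the KKT conditions for the penalty $\frac C2\|\vxi\|_2^2$ with a dual objective containing $\frac12\|\vxi\|_2^2$, and these match only at $C=1$.

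In fact, \eqref{eq:MH} does not extend to the squared norms of slack solutions for any fixed $\lambda>0$.
If every $\K_t$ equals $[1/m]$, the squared norm for the sum is $(1+\lambda)^{-2}$, while the base squared norms add up to at most $\lambda^{-2}$.
The bounds in \eqref{eq:MH} would then tend to zero as $m$ grows.
None of this affects the separable theorem.

\section{Examples}\label{sec:ex}

Two exact computations show that Theorems~\ref{thm:main}, \ref{thm:harm} and~\ref{thm:sum} are sharp for every $m$.

First take one sample and $\K_t=[\kappa_t]$ with arbitrary $\kappa_t>0$.
Then $q_t=1/\kappa_t$ and $q_\Sigma=1/\sum_t\kappa_t$.
Thus Theorem~\ref{thm:harm} is attained for any prescribed positive $q_1,\ldots,q_m$, and both inequalities of Theorem~\ref{thm:main} are attained when the $\kappa_t$ coincide.

Next take $n$ distinct points, and let every $k_t(\vx,\vx')$ be $1$ if $\vx=\vx'$ and $0$ otherwise, so that $R=1$.
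Let $\cT$ consist of these points with arbitrary labels $\sigma_i$.
Then $\K_t=\I$ and $q_t(\cT)=n$, so $\cT$ is admissible for $B=\sqrt n$.
Every entry of $\va_\Sigma$ is $1/m$, so $f_{\cT,[m]}(\vx_i)=\sigma_i$.
Hence $\Rad(\cF_\Sigma)\ge1=BR/\sqrt n$.

\section{Conclusion}

The bound on optimal kernel sum classifiers rests on two facts: the dual feasible set is closed under positive scaling, and the quadratic term of the objective is linear in the kernel.
Section~\ref{sec:svm} therefore applies verbatim to the SVM with a bias term, whose extra dual constraint $\sum_iy_i\alpha_i=0$ is preserved by scaling.
Products of kernels, proposed for study in \cite{MH}, lack the linearity, and our argument does not address them.

\appendix

\section{Proof for Kernel Sums (Theorem~\ref{thm:sum})}\label{app:sum}

Apart from the use of Theorem~\ref{thm:main}, this is the argument of \cite{BM}.
Let $\vphi_t$ be a Hilbert space feature map for $k_t$, and put $Z_t=\|\sum_i\sigma_i\vphi_t(\vx_i)\|$.
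Independence of the signs gives $\E Z_t^2=\sum_ik_t(\vx_i,\vx_i)=\Tr[\K_t]$.

A classifier $f=f_{\cT,\cP}$ with dual solution $\va$ can be written as
\[
f(\vx)=\sum_{t\in\cP}\langle\vw_t,\vphi_t(\vx)\rangle,\qquad \vw_t=\sum_j\alpha_jy'_j\vphi_t(\vx'_j).
\]
Theorem~\ref{thm:main}, applied on $\cT$ to the kernels in $\cP$, gives
\[
\sum_{t\in\cP}\|\vw_t\|^2=\sum_{j,l}\alpha_j\alpha_ly'_jy'_l\,k_\cP(\vx'_j,\vx'_l)\le\frac1{|\cP|^2}\sum_{t\in\cP}q_t(\cT).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_{i=1}^n\sigma_if(\vx_i)\le\sum_{t\in\cP}\|\vw_t\|Z_t\le
\Bigl(\frac1{|\cP|}\sum_{t\in\cP}q_t(\cT)\Bigr)^{1/2}\Bigl(\frac1{|\cP|}\sum_{t\in\cP}Z_t^2\Bigr)^{1/2}.
\end{equation}
Taking $\cP=[m]$ and applying Jensen's inequality, we obtain
\[
n\,\Rad(\cF)\le\E\sqrt{\frac Q{m^2}\sum_tZ_t^2}\le\sqrt{\frac Q{m^2}\sum_t\Tr[\K_t]}.
\]
For $\cF_\Sigma$, substitute $Q=mB^2$ and $\Tr[\K_t]\le nR^2$. \qed

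\section{Proof for Kernel Subsets (Theorem~\ref{thm:sub})}\label{app:sub}

For admissible $\cT$ and any nonempty $\cP$, the right side of \eqref{eq:cs} is at most $B\max_tZ_t$.
Hence $n\,\Rad(\cF_{\mathrm{sub}})\le B\,\E\max_tZ_t$.
We bound this maximum by the method of \cite{HSM}; see also \cite{MPR}.

We use the exponential form of the bounded differences inequality \cite{McD}: if $Z$ is a function of $n$ independent random variables, and changing any one of them changes $Z$ by at most $d$, then
\[
\E e^{sZ}\le\exp\bigl(s\,\E Z+s^2nd^2/8\bigr)\qquad\text{for all }s>0.
\]
Flipping one sign changes $Z_t$ by at most $2R$, and $\E Z_t\le(\E Z_t^2)^{1/2}\le R\sqrt n$.
By Jensen's inequality,
\[
\E\max_tZ_t\le\frac1s\ln\sum_{t=1}^m\E e^{sZ_t}\le R\sqrt n+\frac{\ln m}s+\frac{snR^2}2 .
\]
The infimum of the right side over $s>0$ is $R\sqrt n\,(1+\sqrt{2\ln m})$, which proves the theorem. \qed

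\end{document}
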